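# Exactly Divisible Risk Measures in Diffusion Models of Finance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested risk measure prices a claim period by period, and the price usually changes when a period is split. We determine when it does not. The market is a scalar diffusion $dX=b(X)\,dt+dW$ with $b\in C^2$ and $b'$, $b''$ bounded. Claims are nondecreasing functions of its terminal value, and the one-period risk measure depends only on the length of the period.

Among law invariant coherent risk measures that are finite on some $L^p$, $p<\infty$, only the expectation and Wang transforms at explicit levels have this property. Among continuous distortions with nonnegative loading, the solutions are the mixtures of Wang transforms over a subordinator. In both classes a solution other than the expectation exists only if $b$ is affine, that is, only in Gaussian models. In the Black–Scholes model, mixtures over subordinators with jumps price options as if the stock could jump, and their risk generator is nonlocal.

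**Classification:** 91G70, 60G51, 60J60

## 1 Introduction

This paper identifies risk measures that can be nested over time without any discretization error, together with the diffusion models in which this is possible.

Pichler and Schlotter (2022) attach a law invariant coherent risk measure $\rho_t$ to each period length $t$ and price a claim by applying these measures backwards along a partition. They call the family *divisible* if $\rho_t(W_t)/t$ tends to a number $s_\rho$ and $\rho_t(Y)\le C\sqrt t\,\|Y\|_p$ for centered $Y$. As the mesh vanishes, a divisible family enters the pricing equation only through $s_\rho$. In the Black–Scholes model it acts on calls and puts like a dividend.

Divisibility makes prices independent of the partition in the limit. We ask for which families the price of every monotone claim is the same on *all* partitions, and we call these families *exactly divisible*. The restriction to monotone claims cannot be dropped (Remark 14).

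We answer the question for diffusions $dX=b(X)\,dt+dW$ on $\mathbb R$ with $b\in C^2$ and $b'$, $b''$ bounded. Consider first continuous distortions $\psi_t$ with $\psi_t(u)\ge u$. In the Black–Scholes model the exactly divisible families are
$$\psi_t(u)=\mathbb E\,\Phi\!\left(\Phi^{-1}(u)+\frac{\Sigma_t}{\sqrt t}\right),$$
where $\Sigma$ is a subordinator. They are thus classified by a Lévy–Khintchine formula, and they are automatically coherent. An analogous formula holds for Ornstein–Uhlenbeck processes. For every other drift, only the expectation is exactly divisible (Theorem 12).

We then consider arbitrary law invariant coherent risk measures that are finite on $L^p$, $p<\infty$, and assume no scaling in $t$. Here exact divisibility leaves only the expectation and, for affine $b$ and $p>1$, the Wang transform (Theorem 13).

In the Black–Scholes model the drift of $\Sigma$ is the risk dividend of Pichler and Schlotter. Its jumps have no counterpart in their theory. They produce option prices of jump-diffusion type, although the stock is continuous, and they add a nonlocal term to the risk generator.

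Kupper and Schachermayer (2009) show that law invariance and time consistency for *all* claims leave essentially only the entropic risk measures. Bielecki, Cialenco and Liu (2023) study the time consistency of distortion risk measures. The idea of requiring the tower property only for increasing functions of a diffusion is due to Ma, Wong and Zhang (2021). They obtain it by letting the distortion depend on time and state. We determine when this dependence can be avoided.

The Wang transform is due to Wang (2000), who observed that it shifts the drift in the Black–Scholes model. Chen and Kulperger (2006) relate Choquet prices of European options to drift ambiguity. Pelsser (2008) shows that the Wang transform is inconsistent with arbitrage-free pricing for general diffusions. This is the closest predecessor of Proposition 11, in which the distortion is unknown and may create jumps.

Limits of iterated risk measures are studied by Stadje (2010), by Madan, Pistorius and Stadje (2017), where the reference process itself jumps, and by Fuhrmann, Kupper and Nendel (2026). The distortion semigroups of Cherny and Filipović (2011) concern composition of distortions, which is a different operation from nesting. Samorodnitsky and Taqqu (1993) relate stochastic order between infinitely divisible laws to their Lévy measures.

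## 2 Preliminaries on risk measures

The probability space is atomless, $N$ is a standard normal variable, and $\Phi$ is its distribution function. A risk measure is *coherent* if it is monotone, translation equivariant, subadditive and positively homogeneous.

**Definition 1** (Distortion risk measures). A *distortion* is a continuous nondecreasing map $\psi\colon[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(u)\ge u$. Its risk measure is
$$\rho_\psi(Y):=\int_0^\infty\psi\big(P(Y>y)\big)\,dy-\int_{-\infty}^0\Big(1-\psi\big(P(Y>y)\big)\Big)\,dy .$$

The measure $\rho_\psi$ is coherent if $\psi$ is concave. The *Wang transform* at level $\lambda\ge0$ is the concave distortion $w_\lambda(u):=\Phi(\Phi^{-1}(u)+\lambda)$. For nondecreasing $f$,
$$\rho_{w_\lambda}\big(f(N)\big)=\mathbb E f(N+\lambda)=\mathbb E\big[f(N)\,e^{\lambda N-\lambda^2/2}\big].$$
For $\lambda>0$ it is therefore finite on $L^p$ exactly if $p>1$.

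A law invariant coherent risk measure $\rho\colon L^p\to\mathbb R$, $1\le p<\infty$, is norm continuous (Ruszczyński and Shapiro, 2006). By Kusuoka's theorem (Kusuoka, 2001; Shapiro, 2013) there is a set $\Psi$ of concave distortions with
$$\rho=\sup_{\psi\in\Psi}\rho_\psi,\qquad\text{and}\qquad \rho(\mathbf 1_A)\le C\,P(A)^{1/p}.\tag{1}$$
Risk measures of both kinds are monotone and translation equivariant. They dominate the expectation and are continuous under bounded almost sure convergence.

### 2.1 Nested risk measures for diffusions

Throughout, $b\in C^2(\mathbb R)$ has bounded derivatives $b'$ and $b''$, $L:=\sup|b'|$, and
$$X^x_t=x+\int_0^t b(X^x_u)\,du+W_t .\tag{2}$$
The asset price is an increasing function of $X$. This covers every scalar diffusion that the Lamperti transform brings into the form (2). Constant $b$ gives the Bachelier and Black–Scholes models, and affine $b$ gives the Ornstein–Uhlenbeck models.

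If the forcing $x+W$ in (2) is changed by a path $k$ of finite variation, the solution at time $t$ changes by
$$\int_{[0,t]}\exp\Big(\int_u^t\beta_v\,dv\Big)\,dk_u,\qquad|\beta|\le L,\tag{3}$$
where $\beta$ is a difference quotient of $b$. In particular, $X^{x'}_t-X^x_t\ge e^{-Lt}(x'-x)$ for $x'\ge x$.

For a family $(\rho_t)_{t>0}$ of risk measures put
$$Q_tf(x):=\rho_t\big(f(X_t^x)\big),\qquad P_tf(x):=\mathbb Ef(X_t^x).$$
The operator $Q_t$ maps bounded nondecreasing functions to such functions and is a contraction in the supremum norm. By the Markov property, the nested ask price of $f(X^x_T)$ on a partition with steps $h_1,\dots,h_n$ is $Q_{h_1}\cdots Q_{h_n}f(x)$.

**Definition 2** (Exact divisibility). The family $(\rho_t)$ is *exactly divisible for* $X$ if $Q_tQ_uf=Q_{t+u}f$ for all $t,u>0$ and all bounded nondecreasing $f$.

### 2.2 Mixtures of Wang transforms

Let $\Sigma$ be a subordinator without killing, independent of $W$. It has a drift $s\ge0$ and a Lévy measure $\nu$ on $(0,\infty)$ with $\int(z\wedge1)\,\nu(dz)<\infty$. Its Laplace exponent is $\eta(\theta)=s\theta+\int(1-e^{-\theta z})\,\nu(dz)$.

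Let $\widetilde X^x$ solve (2) with $W+\Sigma$ in place of $W$, and let $\widetilde P_t$ be its transition semigroup. By (3),
$$e^{-Lt}\Sigma_t\le\widetilde X^x_t-X^x_t\le e^{Lt}\Sigma_t .\tag{4}$$

**Proposition 3** (Gaussian models). *Let $b(x)=a+\kappa x$. Put $v_t^2:=\int_0^te^{2\kappa u}du$ and $\Sigma^\kappa_t:=\int_0^te^{\kappa(t-u)}d\Sigma_u$. Then*
$$\psi_t(u):=\mathbb E\,\Phi\!\left(\Phi^{-1}(u)+\frac{\Sigma_t^\kappa}{v_t}\right)\tag{5}$$
*defines an exactly divisible family of concave distortions, and $Q_tf=\widetilde P_tf$ for nondecreasing $f$. The family determines $(s,\nu)$.*

*Proof.* A mixture of Wang transforms is a concave distortion. The variable $X_t^x$ is normal with variance $v_t^2$, and $\widetilde X_t^x=X_t^x+\Sigma_t^\kappa$ with independent summands. Hence $P(\widetilde X^x_t>y)=\psi_t(P(X_t^x>y))$. This gives $Q_tf=\widetilde P_tf$, and $\widetilde P$ is a semigroup.

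By deconvolution, $\psi_t$ determines the law of $\Sigma_t^\kappa$. It therefore determines $-\log\mathbb Ee^{-\theta\Sigma_t^\kappa}=\int_0^t\eta(\theta e^{\kappa u})\,du$, whose derivative at $t=0$ is $\eta(\theta)$. ∎

## 3 The risk-averse limit of nested distortions

This section shows that an exactly divisible family acts on monotone claims by adding a subordinator to the noise. The first step compares $X$ with Brownian motion at all quantile levels, however extreme.

**Lemma 4** (Quantile map). *For $h>0$ and $x\in\mathbb R$ there is an increasing Lipschitz bijection $q=q_h^x$ of $\mathbb R$ such that $q(W_h)$ has the law of $X^x_h$ and $e^{-Lh}\le q'\le e^{Lh}$ almost everywhere.*

The proof is in the appendix. We write $m_h^x:=q_h^x(0)$ for the median. It is bounded for $h\le1$ and bounded $x$, and it tends to $x$ as $h\to0$. By the lemma,
$$P\big(|X^x_h-m_h^x|>y\big)\le2\Phi\big(-ye^{-Lh}/\sqrt h\big).\tag{6}$$

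### 3.1 The risk loading

A distortion $\psi_h$ defines a Markov kernel $K_h$ by $K_h(x,(y,\infty)):=\psi_h(P(X_h^x>y))$. For bounded nondecreasing $g$ we have $K_hg(x)=\rho_{\psi_h}(g(X^x_h))$. The *risk loading* of $\psi_h$ is
$$G_h(z):=\frac1h\Big(\psi_h\big(\Phi(-z/\sqrt h)\big)-\Phi(-z/\sqrt h)\Big)\ge0 .$$

Let $\mathcal G_c$ be the set of nondecreasing $C^2$ functions $g$ with $|g|,|g'|,|g''|\le c$. For $g\in\mathcal G_c$, the substitution $y=q_h^x(z)$ gives
$$K_hg(x)-P_hg(x)=h\int_{\mathbb R}(g\circ q_h^x)'(z)\,G_h(z)\,dz .\tag{7}$$
Put $\varepsilon_h(\delta):=\Phi(-\delta/\sqrt h)/h$, which tends to zero for every $\delta>0$. Since $\psi_h$ is nondecreasing and at most $1$,
$$G_h(-z)\le\varepsilon_h(\delta)\quad\text{and}\quad G_h(z')\le G_h(z)+\varepsilon_h(\delta)\qquad\text{for }\delta\le z\le z'.\tag{8}$$

**Definition 5** (Attraction). Nonnegative functions $\Gamma_h$ are *attracted* by the subordinator $\Sigma$ as $h\to0$, possibly along a sequence, if two conditions hold:

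1. The measures $\Gamma_h(z)\,dz$ converge vaguely on $\mathbb R$ to $\Lambda(dz):=s\,\delta_0(dz)+\nu((z,\infty))\mathbf 1_{z>0}\,dz$.
2. $\lim_{R\to\infty}\limsup_h\sup_{|z|\ge R}\Gamma_h(z)=0$.

We set $\mathcal Ag(y):=\int g'(y+z)\,\Lambda(dz)$, which is the generator of $\Sigma$.

**Lemma 6** (One period). *If $(G_h)$ is attracted by $\Sigma$, then both $K_hg(x)$ and $\widetilde P_hg(x)$ equal*
$$P_hg(x)+h\,\mathcal Ag(m_h^x)+o(h),$$
*uniformly in $x\in\mathbb R$ and $g\in\mathcal G_c$. The expansion of $\widetilde P_hg$ needs no assumption on $G_h$.*

*Proof.* Let $(\Gamma_h)$ be attracted by $\Sigma$, and let $\tau$ be Lipschitz with $\tau(0)=0$ and $e^{-Lh}\le\tau'\le e^{Lh}$. We claim that
$$\int g'\big(y+\tau(z)\big)\,\tau'(z)\,\Gamma_h(z)\,dz\to\mathcal Ag(y)\tag{9}$$
uniformly in $y$, $\tau$ and $g\in\mathcal G_c$.

The region $|z|>R$ contributes at most $2c\sup_{|z|\ge R}\Gamma_h$ on the left and at most $2c\,\nu((R,\infty))$ on the right. On $[-R,R]$ we have $g'(y+\tau(z))\tau'(z)=g'(y+z)+O(h)$. The functions $g'(y+\cdot)$ are uniformly bounded and uniformly Lipschitz, so weak convergence on $[-R,R]$ is uniform over them. This proves (9). The same splitting shows that the functions $\mathcal Ag$ are uniformly bounded and uniformly equicontinuous.

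The expansion of $K_hg$ follows from (7) and (9) with $\Gamma_h=G_h$, $y=m_h^x$ and $\tau=q_h^x-m_h^x$.

Next let $\Gamma_h(z):=P(\Sigma_h>z)\mathbf 1_{z\ge0}/h$. Its Laplace transform $(1-e^{-h\eta(\theta)})/(h\theta)$ tends to $\eta(\theta)/\theta$, the Laplace transform of $\Lambda$. Markov's inequality gives $\Gamma_h(R)\le2\eta(1/R)$. So $(\Gamma_h)$ is attracted by $\Sigma$, and (9) with $\tau(z)=e^{\pm Lh}z$ yields
$$\mathbb Eg\big(y+e^{\pm Lh}\Sigma_h\big)=g(y)+h\,\mathcal Ag(y)+o(h).$$
Insert $y=X_h^x$ and use (4). By (6), we may replace $\mathbb E\,\mathcal Ag(X^x_h)$ by $\mathcal Ag(m_h^x)$. ∎

**Proposition 7** (Convergence). *If $(G_h)$ is attracted by $\Sigma$ and $g\in\mathcal G_c$, then $K_{h_1}\cdots K_{h_n}g\to\widetilde P_Tg$ uniformly as the mesh of the partition of $[0,T]$ tends to zero. If attraction holds along a sequence, the steps are taken from that sequence.*

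*Proof.* We have $\partial_x\widetilde X_u^x=\exp\int_0^ub'(\widetilde X^x_v)\,dv$, and $b''$ is bounded. So all $\widetilde P_ug$ with $u\le T$ lie in one class $\mathcal G_{c'}$. Since the operators are contractions,
$$\big\|K_{h_1}\cdots K_{h_n}g-\widetilde P_Tg\big\|_\infty\le\sum_{i=1}^n\ \sup_{f\in\mathcal G_{c'}}\big\|K_{h_i}f-\widetilde P_{h_i}f\big\|_\infty .\tag{10}$$
By Lemma 6 the $i$th term is $o(h_i)$. ∎

Conversely, attraction holds along a subsequence unless mass escapes to infinity.

**Lemma 8** (Compactness). *Let $h=1/n$ run through a sequence tending to zero, and suppose that $\sup_hK_h^n(0,(a,\infty))\to0$ as $a\to\infty$. Then a subsequence of $(G_h)$ is attracted by a subordinator.*

*Proof.* As $\psi_h(u)\ge u$, we have $K_h^jg\ge P_{jh}g$ for nondecreasing $g$. Choose $a_0$ with $K_h^n(0,(a_0,\infty))\le1/8$ for all $h$. Then choose $M$ such that $P(X^M_u>a_0)\ge1/2$ and $P(X_u^0<-M)\le1/4$ for all $u\le1$. For $j\le n$ it follows that
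$$\tfrac12K_h^j\big(0,(M,\infty)\big)\le K_h^n\big(0,(a_0,\infty)\big)\le\tfrac18,\qquad K_h^j\big(0,(-\infty,-M)\big)\le\tfrac14 .$$
Hence $K_h^j(0,[-M,M])\ge1/2$.

Let $g:=\Phi(\cdot-a)$ and $g_u:=P_ug$. By (7), every term in
$$K_h^ng-P_1g=\sum_{j=0}^{n-1}K_h^j\,(K_h-P_h)\,g_{1-(j+1)h}$$
is nonnegative. Evaluating at $0$ gives
$$\inf_{|y|\le M,\ u\le1}\ \int(g_u\circ q_h^y)'(z)\,G_h(z)\,dz\le2K_h^ng(0).\tag{11}$$

First take $a=0$. The derivative $g_u'(y)\ge e^{-L}\,\mathbb Eg'(X_u^y)$ is bounded away from zero on compact sets, uniformly in $u\le1$. Lemma 4 and (11) give $\sup_h\int_{-R}^RG_h\,dz<\infty$ for every $R$.

Now let $\epsilon>0$. Take $a$ so large that $K_h^ng(0)\le\epsilon$ and $g_u(q_h^y(1))\le1/4$ for all $h$, $|y|\le M$ and $u\le1$. Then take $R$ so large that $g_u(q_h^y(R))\ge3/4$ for the same $h,y,u$. Restricting the integral in (11) to $[1,R]$ and using (8) gives $G_h(R)\le4\epsilon+\varepsilon_h(1)$. Together with (8), this is the second condition of Definition 5.

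Finally, pass to a subsequence along which $G_h\,dz$ converges vaguely. By (8) the limit is carried by $[0,\infty)$. On each interval $[\delta,\infty)$, $G_h$ differs by at most $\varepsilon_h(\delta)$ from the nonincreasing function $\psi_h(\Phi(-z/\sqrt h))/h$. By the integral bound, these functions are uniformly bounded there. Helly's theorem shows that the limit has a nonincreasing density on $(0,\infty)$. This density is integrable at zero and vanishes at infinity, so it is the tail of the Lévy measure of a subordinator. The atom of the limit at zero is the drift. ∎

### 3.2 The dynamics under an exactly divisible family

**Proposition 9** (Risk-averse dynamics). *Let $(\rho_t)$ be exactly divisible for $X$. Suppose that either*

*(a) every $\rho_t$ is a distortion risk measure, or*

*(b) every $\rho_t$ is a law invariant coherent risk measure on $L^p$, $1\le p<\infty$.*

*Then there is a subordinator $\Sigma$ such that $Q_tf=\widetilde P_tf$ for all $t>0$ and all bounded nondecreasing $f$. In case (b), $\Sigma_t=st$.*

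*Proof.* Let $h$ run through the numbers $2^{-j}$, and put $n=1/h$. We first find $\Sigma$ and a subsequence along which
$$\sup_{g\in\mathcal G_c}\|Q_hg-\widetilde P_hg\|_\infty=o(h)\qquad\text{for every }c.\tag{12}$$
In case (a), $K_h^n(0,\cdot)=K_1(0,\cdot)$ is a fixed probability measure on $\mathbb R$. Lemmas 8 and 6 give (12).

In case (b), let $\Psi_h$ represent $\rho_h$ as in (1), and select any $\psi_h\in\Psi_h$. For nondecreasing $g$ we have $K_h^ng\le Q_h^ng=Q_1g$. By (1) and (6), for large $a$,
$$K_h^n\big(0,(a,\infty)\big)\le C\,P(X_1^0>a)^{1/p}\le C'e^{-c_0a^2}$$
with $c_0>0$. So Lemma 8 applies. By Proposition 7, every attracting subordinator satisfies $P(\widetilde X_1^0>a+1)\le C'e^{-c_0a^2}$.

If $\lambda:=\nu([z_0,\infty))>0$ for some $z_0>0$, then $P(\Sigma_1\ge iz_0)\ge e^{-\lambda}\lambda^i/i!$ for all $i$. By (4) this contradicts the Gaussian bound. Thus, for every selection and every sequence of step sizes, a subsequence of $(G_h)$ is attracted by a pure drift.

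Put
$$s:=\limsup_{h\to0}\ \sup_{\psi_h\in\Psi_h}\int_{-1}^1G_h(z)\,dz .$$
Choose step sizes and a selection that realize this upper limit, and pass to an attracted subsequence. Then $s<\infty$, the attracting drift is $s$, and Lemma 6 gives
$$Q_hg(x)\ge P_hg(x)+hs\,g'(m_h^x)+o(h)$$
uniformly in $x$ and $g\in\mathcal G_c$.

Suppose the reverse inequality failed. Then there would be $\epsilon>0$ and, for infinitely many $h$, elements $x_h$, $g_h\in\mathcal G_c$ and $\psi_h\in\Psi_h$ with
$$K_hg_h(x_h)\ge P_hg_h(x_h)+hs\,g_h'(m_h^{x_h})+\epsilon h .$$
A subsequence of these loadings is attracted by a drift $s'\le s$. Since $g_h'\ge0$, this contradicts Lemma 6. So (12) holds with $\Sigma_t=st$.

In both cases (10) applies with $Q_h$ in place of $K_h$. For dyadic $t$ and $g\in\mathcal G_c$ it gives $Q_tg=\lim Q_h^{t/h}g=\widetilde P_tg$. For general $t$ take dyadic $t''<t<t'$. As $Q_u\ge P_u$,
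$$\widetilde P_{t''}P_{t-t''}g\le Q_tg\qquad\text{and}\qquad Q_tP_{t'-t}g\le\widetilde P_{t'}g .$$
Letting $t''\uparrow t$ and $t'\downarrow t$ gives $Q_tg=\widetilde P_tg$.

The left and right continuous versions of a bounded nondecreasing $f$ are bounded pointwise limits of such functions $g$, so the identity holds for both. They enclose $f$, and $Q_t$ does not distinguish them because $X_t^x$ has no atoms. The identity therefore holds for $f$. ∎

## 4 Classification of exactly divisible families

Proposition 9 holds for every drift $b$. The restriction on the market arises because one and the same distortion has to serve all initial states.

### 4.1 The market model is Gaussian

Write $\gamma:=b'$ and $\bar\gamma(x,y):=\int_0^1\gamma(x+v(y-x))\,dv$. Let $U:=(b^2+b')/2$, which is bounded below, and let $B$ be a Brownian bridge from $x$ to $y$ over $[0,t]$.

By Girsanov's theorem and Itô's formula (see Rogers, 1985), $X_t^x$ has the positive, jointly continuous density
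$$p_t(x,y)=\frac1{\sqrt{2\pi t}}\exp\Big(-\frac{(y-x)^2}{2t}+\int_x^yb\Big)\ \mathbb Ee^{-\int_0^tU(B_u)du}.$$
Moreover,
$$V_t(x,y):=\mathbb E\Big[e^{\int_0^t\gamma(X^x_u)du}\,\Big|\,X^x_t=y\Big]=\frac{\mathbb Ee^{\int_0^t(\gamma-U)(B_u)du}}{\mathbb Ee^{-\int_0^tU(B_u)du}}.\tag{13}$$
The function $V_t$ is continuous and lies in $[e^{-Lt},e^{Lt}]$. As $t\to0$, $(V_t(x,y)-1)/t\to\bar\gamma(x,y)$ locally uniformly in $y$.

**Lemma 10** (Sensitivity to the initial state). *Suppose there are distortions $\psi_t$ with*
$$P(\widetilde X_t^x>y)=\psi_t\big(P(X_t^x>y)\big)\qquad\text{for all }t,x,y.\tag{14}$$
*Then, for every continuous $f$ with compact support,*
$$\mathbb E\Big[f(\widetilde X^x_t)\Big(e^{\int_0^t\gamma(\widetilde X^x_u)du}-V_t(x,\widetilde X^x_t)\Big)\Big]=0 .\tag{15}$$

*Proof.* Let $F$ be a primitive of $f$. Since $\partial_xX_t^x=\exp\int_0^t\gamma(X_u^x)\,du$,
$$\partial_x\int f(y)\,P(X_t^x>y)\,dy=\partial_x\mathbb EF(X_t^x)=\int f(y)\,p_t(x,y)\,V_t(x,y)\,dy .$$
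Hence $\partial_xP(X^x_t>y)=p_t(x,y)V_t(x,y)$. The implicit function theorem, applied to $P(X_t^x>q_t^x(z))=\Phi(-z/\sqrt t)$, gives $\partial_xq_t^x(z)=V_t(x,q_t^x(z))$.

Let $Z$ have the tail $P(Z>z)=\psi_t(\Phi(-z/\sqrt t))$, which does not depend on $x$. By (14), $\widetilde X_t^x$ has the law of $q_t^x(Z)$. Differentiating $\mathbb EF(\widetilde X_t^x)=\mathbb EF(q_t^x(Z))$ in $x$ gives (15). ∎

**Proposition 11** (Rigidity). *If (14) holds for a subordinator $\Sigma\ne0$, then $b$ is affine.*

*Proof.* We show that the bounded function $\gamma$ is constant.

*Step 1: no jumps.* Let $\nu=0$ and $s>0$. Then $\widetilde X$ is a diffusion with drift $b+s$, and (15) says that (13) is the same for the drifts $b$ and $b+s$. This change of drift replaces $U$ by $U+sb+s^2/2$.

Take $y=x$, and let $P^*$ be the law of $B$ reweighted by $e^{-\int_0^tU(B_u)du}$. Equality of the two expressions (13) means that
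$$A_t:=e^{\int_0^t(\gamma(B_u)-\gamma(x))du}-1\qquad\text{and}\qquad C_t:=e^{-s\int_0^t(b(B_u)-b(x))du}-1$$
are uncorrelated under $P^*$.

Write $B_u=x+\sqrt t\,B^0_{u/t}$ with a standard bridge $B^0$. The variable $I:=\int_0^1B^0_v\,dv$ has variance $1/12$. As $t\to0$, we have $t^{-3/2}A_t\to\gamma'(x)I$ and $t^{-3/2}C_t\to-s\gamma(x)I$ in $L^2$. The density of $P^*$ stays bounded and tends to $1$. Therefore $s\,\gamma(x)\gamma'(x)/12=0$ for all $x$. So $\gamma^2$ is constant, and so is $\gamma$.

*Step 2: one jump.* Let $\nu\neq0$ and fix $x$. The variables
$$\Delta_t:=\frac1t\Big(e^{\int_0^t\gamma(\widetilde X^x_u)du}-V_t(x,\widetilde X^x_t)\Big),\qquad t\le1,$$
are uniformly bounded. Let $f$ be supported in $(x+\delta,\infty)$, and call a jump of $\Sigma$ large if it exceeds $\delta/8$. Let $\Sigma'$ be $\Sigma$ with its large jumps removed.

If $[0,t]$ contains no large jump and $t$ is small, then by (4) the event $\widetilde X^x_t>x+\delta$ requires $X^x_t>x+\delta/2$ or $\Sigma_t'>\delta/4$. The first event has probability $o(t)$ by (6). So has the second, because the Lévy measure of $\Sigma'$ vanishes beyond $\delta/8$. Two or more large jumps have probability $O(t^2)$.

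Given exactly one large jump, of size $z$, it occurs at time $t\xi$ with $\xi$ uniform on $[0,1]$. The path $v\mapsto\widetilde X^x_{tv}$ then tends to $x+z\mathbf 1_{v\ge\xi}$, so that
$$\Delta_t\to\xi\gamma(x)+(1-\xi)\gamma(x+z)-\bar\gamma(x,x+z).$$
Dividing (15) by $t^2$ and letting $t\to0$ gives
$$\int f(x+z)\Big(\frac{\gamma(x)+\gamma(x+z)}2-\bar\gamma(x,x+z)\Big)\,\nu(dz)=0 .$$
As $f$ and $\delta$ are arbitrary, the trapezoidal rule is exact for $\gamma$:
$$\frac{\gamma(x)+\gamma(x+z)}2=\bar\gamma(x,x+z)\qquad\text{for all }x\in\mathbb R,\ z\in\operatorname{supp}\nu .\tag{16}$$

Suppose the support of $\nu$ accumulates at $0$. Every mollification $\hat\gamma$ of $\gamma$ satisfies (16), and for $\hat\gamma$ the two sides differ by $z^2\hat\gamma''(x)/12+o(z^2)$. So $\hat\gamma$ is affine and bounded, and hence $\gamma$ is constant.

*Step 3: two jumps.* It remains to treat $z_0:=\min\operatorname{supp}\nu>0$. In this case $\nu$ is finite. Put $\gamma_i:=\gamma(x+iz_0)$. Applying (16) at $x$ and at $x+z_0$ gives
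$$\bar\gamma(x,x+2z_0)=\tfrac14(\gamma_0+2\gamma_1+\gamma_2).\tag{17}$$
If $2z_0\in\operatorname{supp}\nu$, then (16) shows that the left side also equals $(\gamma_0+\gamma_2)/2$.

Otherwise let $f\ge0$ be supported in a neighborhood of $x+2z_0$ that has positive distance from $x$ and from $x+\operatorname{supp}\nu$. By (4) and (6), paths with at most one jump end in this neighborhood with probability $o(t^2)$. Three or more jumps have probability $O(t^3)$. Two uniform jump times divide $[0,t]$ into three parts of equal mean length. Dividing (15) by $t^3$ therefore gives
$$\iint f(x+z+z')\Big(\frac{\gamma(x)+\gamma(x+z)+\gamma(x+z+z')}3-\bar\gamma(x,x+z+z')\Big)\,\nu(dz)\,\nu(dz')=0 .$$
Shrinking the support of $f$ to $x+2z_0$ forces $z,z'\to z_0$. Hence the left side of (17) equals $(\gamma_0+\gamma_1+\gamma_2)/3$.

In both cases (17) yields $\gamma_0-2\gamma_1+\gamma_2=0$ for every $x$. Since $\gamma$ is bounded, it has period $z_0$. By (16), $\gamma(x)$ equals the mean of $\gamma$ over a period, which does not depend on $x$. ∎

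### 4.2 The two classification theorems

**Theorem 12** (Lévy–Khintchine formula for distortions). *Let $X$ be as in (2), and let $(\psi_t)_{t>0}$ be distortions in the sense of Definition 1, not all equal to the identity. The family $(\rho_{\psi_t})$ is exactly divisible for $X$ if and only if $b(x)=a+\kappa x$ and $\psi_t$ is given by (5) for a subordinator $\Sigma\ne0$. The pair $(s,\nu)$ is unique, and every $\psi_t$ is concave.*

*Proof.* Proposition 3 gives sufficiency, uniqueness and concavity. Conversely, Proposition 9 applied to indicators of half-lines gives (14). Here $\Sigma\neq0$, since otherwise every $\psi_t$ is the identity. By Proposition 11, $b$ is affine. The distortions (5) then satisfy (14) as well, and (14) determines $\psi_t$. ∎

**Theorem 13** (Coherent risk measures on $L^p$). *Let $X$ be as in (2) and $1\le p<\infty$. Let $\rho_t\colon L^p\to\mathbb R$, $t>0$, be law invariant coherent risk measures, not all equal to the expectation. The family is exactly divisible for $X$ if and only if $p>1$, $b(x)=a+\kappa x$, and for some $s>0$ every $\rho_t$ is the Wang transform at level*
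$$\lambda_t=s\sqrt{\frac2\kappa\tanh\frac{\kappa t}2}\qquad\big(\lambda_t=s\sqrt t\ \text{ if }\kappa=0\big).$$

*Proof.* For $\Sigma_t=st$ we have $\Sigma_t^\kappa/v_t=\lambda_t$, so Proposition 3 gives sufficiency.

Conversely, Proposition 9 gives $Q_tf=\widetilde P_tf$ with $\Sigma_t=st$. Define $\psi_t(u):=\rho_t(\mathbf 1_A)$ for $P(A)=u$. This is a distortion, and it satisfies (14). Consequently $\rho_t(f(X^x_t))=\rho_{\psi_t}(f(X_t^x))$ for bounded nondecreasing $f$. Every bounded random variable has the law of some such $f(X_t^x)$. So $\rho_t=\rho_{\psi_t}$ on $L^\infty$, and $s>0$.

By Proposition 11, $b$ is affine, and (14) gives $\psi_t=w_{\lambda_t}$. This Wang transform is not continuous in the $L^1$ norm, so $p>1$. The identity $\rho_t=\rho_{\psi_t}$ extends to $L^p$ by continuity. ∎

In particular, no choice of positive risk levels makes the mean semi-deviation or the Average Value-at-Risk exactly divisible in a model (2). The two theorems also show that a family (5) with $\nu\ne0$ cannot be finite on any $L^p$, $p<\infty$.

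**Remark 14** (Claims that are not monotone). None of the families in Theorems 12 and 13 satisfies $Q_tQ_uf=Q_{t+u}f$ for all bounded measurable $f$. To see this, let $f_n$ be the indicator of $\{y:\sin(ny)>0\}$. For affine $b$ we have $Q_uf_n\to\psi_u(1/2)$ uniformly as $n\to\infty$. The identity would thus make $\psi_t(1/2)$ independent of $t$. But $\psi_t(1/2)=\mathbb E\Phi(\Sigma_t^\kappa/v_t)$ exceeds $1/2$, and it tends to $1/2$ as $t\to0$.

## 5 Pricing of options under exactly divisible risk

Let $S=e^{\sigma X}$ with $b=r/\sigma-\sigma/2$ be the Black–Scholes stock, and let $\rho_t$ be given by (5) with $\kappa=0$. The ask price of a discounted payoff is its nested risk. The bid price is minus the nested risk of its negative.

### 5.1 European options

**Proposition 15** (Calls and puts). *Let $C_{\rm BS}(S_0)$ and $P_{\rm BS}(S_0)$ be the Black–Scholes prices for maturity $T$ and strike $k$. On every partition of $[0,T]$ the nested prices are as follows.*

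| | *ask* | *bid* |
|---|---|---|
| *call* | $\mathbb E\,C_{\rm BS}(S_0e^{\sigma\Sigma_T})$ | $\mathbb E\,C_{\rm BS}(S_0e^{-\sigma\Sigma_T})$ |
| *put* | $\mathbb E\,P_{\rm BS}(S_0e^{-\sigma\Sigma_T})$ | $\mathbb E\,P_{\rm BS}(S_0e^{\sigma\Sigma_T})$ |

*The ask price of the call is finite exactly if $\mathbb Ee^{\sigma\Sigma_T}<\infty$.*

*Proof.* The identity of distribution functions in the proof of Proposition 3 gives $Q_tf(x)=\mathbb Ef(X_t^x+\Sigma_t)$ for nondecreasing $f$ that are bounded on one side. Applied to $-X$, it gives $Q_tf(x)=\mathbb Ef(X^x_t-\Sigma_t)$ for nonincreasing $f$. Both formulae define semigroups, and conditioning on $\Sigma_T$ gives the table. The last claim follows from $y-ke^{-rT}\le C_{\rm BS}(y)\le y$. ∎

For $\Sigma_t=st$ these are the limiting prices of Pichler and Schlotter with $s_\rho=s$. For compound Poisson $\Sigma$ they are Poisson mixtures as in Merton (1976), without the compensating drift.

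The difference is largest at short maturities. For $k<S_0$, the ask price of the put divided by $T$ tends to
$$\int(k-S_0e^{-\sigma z})_+\,\nu(dz)$$
as $T\to0$ (Sato, 1999, Corollary 8.9). For $\nu=0$ the price is exponentially small in $1/T$.

### 5.2 The risk generator

For claims that are not monotone, each jump is directed to the worst point within its reach. This is reminiscent of the worst-case crashes of Korn and Wilmott (2002).

**Proposition 16** (Risk generator). *In the Black–Scholes model, let $\varphi\in C^2$ be bounded with bounded derivatives. Then*
$$\lim_{h\downarrow0}\frac{Q_h\varphi(x)-\varphi(x)}h=b\,\varphi'(x)+\frac12\varphi''(x)+s\,|\varphi'(x)|+\int_0^\infty\Big(\max_{|y-x|\le z}\varphi(y)-\varphi(x)\Big)\,\nu(dz).$$

*Proof.* Let $\chi_h$ be nondecreasing and such that $\chi_h(W_h)$ has the law of $\varphi(X_h^x)$. As in the appendix, Gaussian isoperimetry shows that $\chi_h$ is Lipschitz with constant $\ell:=\|\varphi'\|_\infty$. By law invariance, $Q_h\varphi(x)=\mathbb E\chi_h(W_h+\Sigma_h)$. The term $\mathbb E\chi_h(W_h)=P_h\varphi(x)$ accounts for $b\varphi'+\varphi''/2$. We add the drift, the small jumps and the large jumps of $\Sigma$ in turn.

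The drift contributes
$$\mathbb E\Big[\big(\chi_h(\sqrt hN)-\varphi(x)\big)\big(e^{s\sqrt hN-s^2h/2}-1\big)\Big].$$
Increasing rearrangement is a contraction in $L^2$, so $(\chi_h(\sqrt hN)-\varphi(x))/\sqrt h\to|\varphi'(x)|N$ in $L^2$. The contribution is therefore $hs|\varphi'(x)|+o(h)$.

Jumps of size at most $\epsilon$ contribute at most $h\ell\int_{(0,\epsilon]}z\,\nu(dz)$.

Put $M(z):=\max_{|y-x|\le z}\varphi(y)$ for $z>0$. If $c<M(z)$, then $\varphi>c$ on an interval at distance less than $z$ from $x$. So $P(\varphi(X_h^x)>c)>P(W_h>z)$ for small $h$. If $z'>z$, then for small $h$
$$P\big(\varphi(X^x_h)>M(z')\big)\le P\big(|X_h^x-x|>z'\big)<P(W_h>z).$$
Hence $\chi_h(z)\to M(z)$, while $\chi_h(0)\to\varphi(x)$. The $\chi_h$ are uniformly bounded and uniformly Lipschitz, so jumps larger than $\epsilon$ contribute $h\int_{(\epsilon,\infty)}(M(z)-\varphi(x))\,\nu(dz)+o(h)$. Letting $\epsilon\to0$ completes the proof. ∎

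### 5.3 Comparison with divisible families

Jumps also arise as limits of risk measures that are finite on every $L^p$, $p>1$. For $\lambda h\le1$ and $z_0>0$ let
$$\psi_h:=(1-\lambda h)\,w_0+\lambda h\,w_{z_0/\sqrt h}.$$
Then $\rho_{\psi_h}(W_h)/h=\lambda z_0$, so the first divisibility condition holds with $s_\rho=\lambda z_0$. The loading
$$G_h(z)=\lambda\Big(\Phi\big((z_0-z)/\sqrt h\big)-\Phi\big(-z/\sqrt h\big)\Big)$$
is attracted by $z_0$ times a Poisson process of rate $\lambda$. By Proposition 7, nested prices of claims in $\mathcal G_c$ converge to those of this jump process. The limit differs from the one with drift $s_\rho$. The uniform $L^p$ bound in the definition of divisibility is therefore indispensable for the limit to depend on $s_\rho$ alone.

## 6 Summary

For the diffusions (2), nested prices of monotone claims can be independent of the partition on every grid, and not merely in the limit. Within the two classes studied here, this is possible for a risk-averse agent only in Gaussian models. On $L^p$ it singles out the Wang transform. Among distortions it leads to one family for each subordinator, whose drift acts as a risk dividend and whose jumps act as crashes that the market model does not contain.

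The classification does not cover coherent risk measures on $L^\infty$ that are neither distortion risk measures nor finite on some $L^p$.

## A Lipschitz bounds for the quantile map

*Proof of Lemma 4.* We use two facts about a Borel set $A$ of paths on $[0,h]$. Here $\|k\|^2:=\int_0^h\dot k_u^2\,du$ is the Cameron–Martin norm.

1. The set $A+\{k:\|k\|\le\epsilon\}$ has Wiener measure at least $\Phi\big(\Phi^{-1}(P(W\in A))+\epsilon\big)$ (Borell, 1975).
2. $P(W+k\in A)\ge\Phi\big(\Phi^{-1}(P(W\in A))-\|k\|\big)$, by the Cameron–Martin formula and the Neyman–Pearson lemma.

Write $X_h^x=F(W)$ and $H(y):=\sqrt h\,\Phi^{-1}(P(F(W)\le y))$. This is finite because $X_h^x$ has a positive density. Let $c>0$.

If $\|k\|\le c/\sqrt h$, then (3) gives $|F(w+k)-F(w)|\le e^{Lh}c$. The first fact, with $A=\{F\le y\}$, yields
$$H(y+e^{Lh}c)\ge H(y)+c .$$

For $k_u=cu/h$ we have $\|k\|=c/\sqrt h$, and (3) gives $F(w+k)\ge F(w)+e^{-Lh}c$. With $A=\{F\le y+e^{-Lh}c\}$, the event $\{W+k\in A\}$ is thus contained in $\{F(W)\le y\}$. The second fact yields
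$$H(y)\ge H(y+e^{-Lh}c)-c .$$

So $H$ is an increasing bijection with difference quotients in $[e^{-Lh},e^{Lh}]$, and $q:=H^{-1}$ has the required properties. ∎
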